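# The Optimal Error Exponent of the Stochastic Block Model with Adaptively Sampled Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Sima and Huang studied how fast the exact recovery error decays in a balanced two-community stochastic block model when every node carries $m$ feature samples. We determine how far their rate can be improved if the same $nm$ samples are placed adaptively. We allow any fixed number of communities of linear size, with known parameters and feature distributions at positive, finite Kullback–Leibler divergence. The average degree is at least of order $\log n$, and $m$ is proportional to it. We find the threshold budget for exact recovery and, above it, the exact error exponent. When the community sizes are known, a hard budget and an average budget can give different exponents. We also solve the case of independent labels when the degree is $o(n)$. The lower bounds hold for every adaptive strategy, and a polynomial-time strategy approaches them.**

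## I. Introduction

Node features make community detection more reliable. Zhao, Sima and Huang [1] quantified this for the stochastic block model (SBM) with two equal communities. In their sparse regime, the edge probabilities are $a\log n/n$ and $b\log n/n$, and each node has $m=\gamma\log n$ samples from $p_0$ or $p_1$, according to its label. They bounded the exact recovery error by $n^{-E_0+o(1)}$ whenever

$$E_0:=\gamma D_{1/2}(p_0\|p_1)+(\sqrt a-\sqrt b)^2-2>0. \tag{1}$$

They proved this bound tight under an extra condition on $a,b$, and they also found the exponent for dense graphs.

Their decoder is maximum likelihood, so no other decoder does better on the same data. When features are measurements, however, one can also choose where to take them. We ask for the smallest error probability that $nm$ samples can achieve under any sampling rule.

We answer this question for $k$ communities. To illustrate, consider the model above and put $J=\frac{a-b}{2}\log\frac ab$, $K=D(p_0\|p_1)$ and $K'=D(p_1\|p_0)$. If $J\ge1$, $\gamma>0$ and $0<K,K'<\infty$, the optimal error is $n^{-E+o(1)}$, with $E$ as follows.

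| Labels | Total number of samples | $E$ |
|---|---|---|
| Equal sizes | at most $nm$ | $J-1+2\gamma\min(K,K')$ |
| Equal sizes | $nm$ on average | $2(J-1)+2\gamma\max(K,K')$ |
| Independent, uniform | either constraint | $J-1+2\gamma KK'/(K+K')$ |

The first row is the main case. In [1], the size constraint corrects a single misleading node, so the error is governed by a swap of two nodes. Under adaptive sampling, ambiguous nodes are cheap to check, and the remaining danger is a node that looks entirely typical of the wrong community. The size constraint reveals that such a node exists, but does not locate it. Our strategy spends its samples on whichever community currently looks too large. Our lower bound shows that no search has a better exponent.

Section II discusses earlier work and Section III defines the model. Section IV states and proves the general result. Section V applies it to the two regimes of [1], and Section VI concludes.

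Throughout, $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$, and $e_i$ is the $i$-th unit vector. We write $D$ for Kullback–Leibler divergence, $D_{1/2}$ for Rényi divergence of order $1/2$, and $\mathrm{dist}$ for Hamming distance. Vector inequalities are coordinatewise. The letter $C$ denotes constants independent of $n$.

## II. Related Works

When side information is given in advance, exact recovery thresholds are known in considerable generality [2]–[5]. The error rates that we take as a benchmark are those of [1].

Several papers acquire data adaptively in the SBM. Yun and Proutiere [6] sample pairs of nodes. Gadde et al. [7] query noiseless labels and give a sufficient and a necessary number of queries for exact recovery. Basu et al. [8] show that adaptive neighborhood queries can beat uniform ones. We are not aware of an earlier error exponent for adaptively sampled features in the SBM.

Without the graph, our problem is an instance of active hypothesis testing. For a fixed number of hypotheses and an average budget, max–min formulas go back to Chernoff [9]. The closest result is that of Cohen and Zhao [10, Theorem 3], who treat a fixed number of processes of two types with known counts. The term $\max(K,K')$ in the table is the analogue of their rate. Malloy and Nowak [11] study sample thresholds for sequential support recovery with many components.

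Hard budgets are more difficult. General upper and lower bounds appear in [12], and a variational treatment of best-arm identification appears in [13]. Our formula is explicit, and it covers a setting in which the number of nodes grows and the graph couples their observations.

Two ingredients come from earlier work. Taking extra samples only after an atypical observation is the idea behind the almost-fixed-length tests of Lalitha and Javidi [14]. Change of measure is a standard route to SBM lower bounds, as in [15]. The steps specific to our problem are the allocation rule driven by the apparent community sizes, and a converse that runs the strategy on labelings of the wrong sizes.

## III. Mathematical Models

Fix $k\ge2$, a positive probability vector $\pi\in\mathbb R^k$, and a symmetric $k\times k$ matrix $Q$ with positive entries. Fix distributions $p_1,\dots,p_k$ on a common alphabet, not necessarily finite, such that

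$$0<K_{ij}:=D(p_i\|p_j)<\infty\qquad(i\ne j).$$

The degree scale $L=L_n$ satisfies $(\log n)/L\to\lambda\in[0,\infty)$. We assume either that $L=o(n)$, or that $L=n$ and all $Q_{ij}<1$. All parameters are known. The sparse and dense regimes of [1] are $L=\log n$ and $L=n$.

**Definition 1 (SBM).** *The labeling $Y\in[k]^n$ has one of two priors $\mu$.*

1. *Fixed sizes: $Y$ is uniform among labelings with known community sizes $n_1,\dots,n_k$, where $n_i/n\to\pi_i$.*
2. *Independent labels: the $Y_v$ are i.i.d. with law $\pi$. In this case we always assume $L=o(n)$.*

*Given $Y$, the edge indicators $Z_{uv}$ of the graph $G$ are independent, with means $Q_{Y_uY_v}L/n$.*

**Definition 2 (Adaptive side information).** *A strategy observes $G$ and then repeatedly selects a node $v$ and receives a fresh sample from $p_{Y_v}$, until it stops and outputs $\hat Y$. Its choices may be randomized and may depend on everything seen so far. Let $N_v$ be the number of samples taken at $v$, and let $N=\sum_vN_v$. The strategy has hard budget $\gamma$ if $N\le\gamma nL$ always. It has average budget $\gamma$ if $\mathbb EN\le\gamma nL$.*

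The model of [1] corresponds to taking $N_v=\gamma L$ at every node.

**Definition 3 (Optimal error exponent).** *Let $P_e^*$ be the infimum of $P_e=P(\hat Y\ne Y)$ over strategies with the given budget. The optimal error exponent is $-\lim_{n\to\infty}L^{-1}\log P_e^*$.*

The graph enters our formulas through

$$J_{ij}=\sum_{l=1}^k\pi_l\,d(Q_{il},Q_{jl}).$$

Here $d(s,t)=s\log(s/t)-s+t$ if $L=o(n)$, and $d(s,t)=D(\mathrm{Bern}(s)\|\mathrm{Bern}(t))$ if $L=n$. Define

$$\beta_i=\max_{j\ne i}\frac{(\lambda-J_{ij})_+}{K_{ij}},\qquad \gamma_0=\pi\cdot\beta,\qquad \mathcal A_\gamma=\{x\in\mathbb R^k:x\ge\beta,\ \pi\cdot x\le\gamma\}.$$

A vector $x\in\mathcal A_\gamma$ describes taking $x_iL$ samples at each node that appears to have label $i$. Give each arc $(i,j)$, $i\neq j$, the cost

$$c_{ij}(x)=J_{ij}+x_iK_{ij}-\lambda. \tag{2}$$

These costs are nonnegative on $\mathcal A_\gamma$. Informally, $e^{-c_{ij}(x)L}$ is the expected number of nodes of community $j$ whose data look typical of community $i$. For a set of arcs $\mathcal C$, put $c_{\mathcal C}(x)=\sum_{(i,j)\in\mathcal C}c_{ij}(x)$.

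## IV. Error Exponent for Adaptive Side Information

For $\gamma>\gamma_0$, define

$$E_{\rm ind}=\max_{x\in\mathcal A_\gamma}\min_{i\ne j}c_{ij}(x),\qquad E_{\rm one}=\min_{i\ne j}\max_{x\in\mathcal A_\gamma}c_{ij}(x),\qquad E_{\rm cyc}=\max_{x\in\mathcal A_\gamma}\min_{\mathcal C}c_{\mathcal C}(x).$$

The last minimum is over simple directed cycles on $[k]$ of length at least two. All three quantities are positive. They are continuous in $\gamma$, since $\mathcal A_\gamma-\beta$ is a fixed simplex scaled by $\gamma-\gamma_0$.

**Theorem 1.** *In the model of Section III, let $\gamma>\gamma_0$. The optimal error exponent exists and equals*

1. *$\min\{E_{\rm one},E_{\rm cyc}\}$ for fixed sizes and a hard budget;*
2. *$E_{\rm cyc}$ for fixed sizes and an average budget;*
3. *$E_{\rm ind}$ for independent labels, with $L=o(n)$, under either budget.*

*Every smaller exponent is achieved with a bounded number of sampling batches and in polynomial time, counting a likelihood evaluation as one operation.*

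*If $0<\gamma<\gamma_0$, then for either prior $P_e^*\to1$ under a hard budget, and $\liminf P_e^*\ge1-\gamma/\gamma_0$ under an average budget.*

The formulas for $E_{\rm ind}$ and $E_{\rm one}$ differ only in the order of maximum and minimum. Knowing the sizes allows the allocation to respond to the type of an isolated error. Errors that form a cycle leave the sizes unchanged, so a single allocation must guard against all of them.

For example, suppose that $\pi$ is uniform, and that $J_{ij}=J$ and $K_{ij}=K$ for all $i\ne j$. By symmetry and concavity,

$$E_{\rm ind}=J+\gamma K-\lambda,\qquad E_{\rm cyc}=2E_{\rm ind},\qquad E_{\rm one}=E_{\rm ind}+(k-1)(\gamma-\gamma_0)K.$$

With fixed sizes, a hard budget then matches an average budget exactly when $(k-2)(\gamma-\gamma_0)K\ge(J-\lambda)_+$.

Cycles cannot in general be replaced by swaps. Take $k=3$, uniform $\pi$, $L=n$ and constant $Q$. Let the $p_i$ be the cyclic shifts of the distribution proportional to $(1,t,t^5)$. As $t\to0$, the divergences in the two cyclic directions are $K_-\sim\log(1/t)$ and $K_+\sim5\log(1/t)$. For small $t$ we get $E_{\rm cyc}=3\gamma K_-$, whereas swaps alone would give the larger value $\gamma(K_-+K_+)$.

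### A. Preliminaries for the Proof

Call an event *negligible* if its probability is $e^{-\omega(L)}$. Write $P_y$ and $\mathbb E_y$ for probability and expectation under the labeling $y$. These make sense even if $\mu(y)=0$. Put $\kappa=\min_{i\ne j}K_{ij}$.

Call $y$ *regular* if its community proportions are within $\rho_n$ of $\pi$, where $\rho_n\to0$ is chosen as follows. For fixed sizes, take $\rho_n=\max_i|n_i/n-\pi_i|+1/n$. For independent labels, take $\rho_n=(L/n)^{1/4}$, so that irregularity is negligible by Hoeffding's inequality. All estimates below are uniform over regular labelings.

Let $y^{v\to i}$ be $y$ with the label of $v$ set to $i$. Let $X_{v1},X_{v2},\dots$ be the samples at $v$. Define

$$\Lambda_v^{ij}(y)=\log\frac{P_{y^{v\to i}}(G)}{P_{y^{v\to j}}(G)},\qquad \ell_v^{ij}(y)=\Lambda_v^{ij}(y)+\sum_{t\le N_v}\log\frac{dp_i}{dp_j}(X_{vt}).$$

Both are antisymmetric in $i,j$, and neither depends on $y_v$. The first is a sum over $u\ne v$ of terms bounded in absolute value by $C(Z_{uv}+L/n)$. Hence changing one coordinate of $y$ changes either quantity by $O(1)$.

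The strategy's own choices cancel in the likelihood ratio of a completed run. If $w$ and $y$ differ exactly on $S$, changing one label at a time therefore gives

$$\Big|\log\frac{dP_w}{dP_y}-\sum_{v\in S}\ell_v^{w_vy_v}(y)\Big|\le C|S|^2. \tag{3}$$

The same bound holds for the graph alone, with $\Lambda$ in place of $\ell$.

The *pilot labeling* $\tilde y$ gives each node its maximum likelihood label based on $\lceil\sqrt L\rceil$ samples, ignoring the graph. It costs $o(nL)$ samples. With $h$ samples, this kind of decision errs with probability at most $k\theta^h$, where $\theta=\max_{i\ne j}\int\sqrt{dp_i\,dp_j}<1$.

**Lemma 1.** *Fix $\epsilon,\delta>0$ and a regular $y$. Under $P_y$, the following hold outside a negligible event.*

*(a) $\mathrm{dist}(\tilde y,y)\le\delta n$, and $|\Lambda_v^{ij}(\tilde y)-\Lambda_v^{ij}(y)|\le\epsilon L$ for all $v,i,j$.*

*(b) All but $\delta n$ nodes $v$ satisfy $|\Lambda_v^{ij}(y)-J_{ij}L|\le\epsilon L$ for $i=y_v$ and all $j\ne i$.*

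*(c) Given an infinite sample sequence at each node, all but $\delta n$ nodes $v$ satisfy, for $i=y_v$, all $j\ne i$ and all $h\ge0$,*

$$\Big|\sum_{t\le h}\log\frac{dp_i}{dp_j}(X_{vt})-hK_{ij}\Big|\le\epsilon(L+h).$$

*Proof.* Suppose that $n$ independent events each have probability at most $q=o(1)$. The probability that more than $\delta n$ occur is at most $2^nq^{\delta n}=e^{-\omega(n)}$, which is negligible. This proves the first claim in (a). It also proves (c), because the strong law of large numbers and $L\to\infty$ make the failure probability at each node $o(1)$.

For the rest of (a), condition on a pilot with at most $\delta'n$ errors, where $\delta'$ is a small constant. Under $P_y$ the pilot is independent of $G$. A violation at $v$ requires at least $r=\lceil\epsilon' L\rceil$ mislabeled neighbors, for some $\epsilon'>0$ independent of $\delta'$. This has probability at most

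$$\binom{\lfloor\delta'n\rfloor}{r}(CL/n)^r\le(eC\delta'/\epsilon')^r.$$

There are $n=e^{O(L)}$ nodes and $\delta'$ is arbitrarily small, so a violation is negligible.

If (b) fails, there are $i\neq j$ and a set $S$ of at least $\delta n/(2k^2)$ nodes of label $i$ that all deviate in the same direction. The sum $\sum_{v\in S}\Lambda_v^{ij}(y)$ has mean $|S|L(J_{ij}+o(1))$. It is an affine function of independent edge indicators, with bounded coefficients and variance $O(|S|L)$. Bernstein's inequality bounds the probability of the deviation by $e^{-\Omega(nL)}$. A union bound over $S,i,j$ completes the proof. □

### B. Proof of Theorem 1: Upper Bound on the Error

Let $V$ be the claimed exponent at budget $\gamma$, and fix $\eta\in(0,1)$. We construct a strategy with budget $\gamma+3\eta$ and exponent at least $(1-\eta)V$. This suffices, by applying the construction at $\gamma-3\eta$ and using continuity. Set

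$$M=\Big\lceil\frac{2V}{\eta\kappa}\Big\rceil,\qquad R=\lceil M/\eta\rceil,\qquad\epsilon=\frac{\eta\kappa}{2(R+3)}.$$

Choose a constant $B$ such that $nk\theta^{BL}\le e^{-VL}$ for large $n$.

To *resolve* a node is to take $\lceil BL\rceil$ fresh samples and permanently assign the maximum likelihood label based on them. To *test* a node of current label $i$ with $h$ samples is to take $h$ fresh samples and check that

$$\sum_{t\le h}\log\frac{dp_i}{dp_j}(X_t)\ge hK_{ij}-\epsilon L\qquad\text{for all }j\ne i.$$

A node that fails a test is resolved immediately. By Markov's inequality, a node whose true label is $j\ne i$ passes with probability at most

$$\exp(-hK_{ij}+\epsilon L). \tag{4}$$

**The strategy.**

1. Start from the pilot labeling. Resolve every $v$ such that, with $i=\tilde y_v$, we have $\Lambda_v^{ij}(\tilde y)<(J_{ij}-\epsilon)L$ for some $j\ne i$.
2. Test every unresolved node of label $i$ with $\lceil(\beta_i+\eta)L\rceil$ samples.
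3. In rounds $t=1,\dots,R$, choose $x^t\in\mathcal A_\gamma$. Test every unresolved node of label $i$ with $\lceil(x_i^t-\beta_i)L/R\rceil$ samples.

These steps are cut off if they would exceed $(\gamma+2\eta)nL$ samples. Let $x^{\rm ind}$ and $x^{\rm cyc}$ attain $E_{\rm ind}$ and $E_{\rm cyc}$. The allocations are chosen as follows.

- *Independent labels.* Always use $x^{\rm ind}$.
- *Fixed sizes, average budget.* Always use $x^{\rm cyc}$. If the community sizes are wrong at the end, resolve all remaining nodes.
- *Fixed sizes, hard budget.* If the current labeling has the correct sizes, use $x^{\rm cyc}$. Otherwise, pick a label $i$ carried by more than $n_i$ nodes and use $x^{(i)}=\beta+(\gamma-\gamma_0)e_i/\pi_i$.

The output is the final labeling.

**A good event.** Fix a regular true labeling $y$ and a small constant $\delta>0$. For the analysis, generate in advance a resolving batch for each node and a separate sample sequence for each of its $R+1$ tests. Let $\mathcal G$ be the event that, in the run without a cutoff:

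- every resolving batch gives the correct label;
- Lemma 1(a) holds with tolerance $\epsilon/2$;
- at most $\delta n$ nodes are mislabeled by the pilot or resolved in Steps 1–3.

Each test uses $O(L)$ samples. Given the second condition, a correctly labeled node therefore passes Step 1 and all tests if it satisfies Lemma 1(b), and Lemma 1(c) for each test sequence, with small enough tolerance. Hence

$$P_y(\mathcal G^c)\le e^{-VL}+e^{-\omega(L)}.$$

On $\mathcal G$, Steps 1–3 use at most

$$\big(\gamma_0+\eta+(\gamma-\gamma_0)+O(\delta)+o(1)\big)nL$$

samples. For small $\delta$, the cutoff is never reached on $\mathcal G$.

**The probability of a history.** Let $S_0$ be the set of unresolved, wrongly labeled nodes after Step 2, and let $S_t$ be this set after round $t$. The sets decrease with $t$, and on $\mathcal G$ they contain all current errors.

A *history* specifies $S_0\supseteq\dots\supseteq S_R$, the wrong labels $w_v=\tilde y_v$ on $S_0$, and $x^1,\dots,x^R$. Only finitely many allocations are used. So for each fixed $r$ there are $O(n^r)$ histories with $|S_0|=r$.

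Fix such a history, put $w=y$ outside $S_0$, and abbreviate $c_v=c_{w_vy_v}$. If the history occurs together with $\mathcal G$, every $v\in S_0$ satisfies

$$\Lambda_v^{w_vy_v}(y)\ge(J_{w_vy_v}-2\epsilon)L.$$

By (3) for the graph and Markov's inequality, this event has probability at most

$$\exp\Big(Cr^2-L\sum_{v\in S_0}(J_{w_vy_v}-2\epsilon)\Big).$$

In addition, every $v\in S_0$ must pass Step 2, and every $v\in S_t$ must pass round $t$. The history fixes the labels and sample sizes of these tests. They are thus events about distinct sample sequences, independent of one another and of $G$. Multiplying the bounds (4), and using $n=e^{(\lambda+o(1))L}$ and the choice of $\epsilon$, we bound the probability of the history and $\mathcal G$ by

$$n^{-r}\exp\Big\{-L\Big[\frac{r\eta\kappa}{2}+\sum_{v\in S_0}c_v(\beta)+\frac1R\sum_{t=1}^R\sum_{v\in S_t}\big(c_v(x^t)-c_v(\beta)\big)-o(1)\Big]\Big\}.$$

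Since $c_v(\beta)\ge0$ and $S_t\subseteq S_0$, this is at most

$$n^{-r}\exp\Big\{-L\Big[\frac{r\eta\kappa}{2}+\frac1R\sum_{t=1}^R\sum_{v\in S_t}c_v(x^t)-o(1)\Big]\Big\}. \tag{5}$$

The same argument, applied to $r$ members of $S_0$ and to Steps 1–2 only, gives

$$P_y(\mathcal G,\ |S_0|\ge r)\le e^{-(r\eta\kappa/2-o(1))L}. \tag{6}$$

Taking $r=1$ shows that the final resolving step of the average-budget strategy occurs with probability $o(1)$. Its expected cost is therefore $o(nL)$, so the budget $\gamma+3\eta$ is met. Taking $r=M$ shows that $|S_0|\ge M$ contributes at most $e^{-(V-o(1))L}$ to the error.

**The cost of a wrong output.** Suppose that $\mathcal G$ holds and the output is wrong, so that $S_R\ne\emptyset$. We claim that

$$\sum_{v\in S_{t-1}}c_v(x^t)\ge V\qquad\text{for every }t. \tag{7}$$

Draw an arc $(w_v,y_v)$ for each wrongly labeled node $v$. The out-degree minus the in-degree of $i$ equals the current size of community $i$ minus its true size. All arc costs are nonnegative.

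For independent labels, any one arc costs at least $E_{\rm ind}$.

For the average budget with fixed sizes, a wrong output means that the final resolving step was not triggered. So the arcs of $S_R$ have equal in-degree and out-degree at every label, and they contain a directed cycle. That cycle is present in every round and costs at least $E_{\rm cyc}$.

For the hard budget, if the sizes are correct before round $t$, the arcs of $S_{t-1}$ likewise contain a cycle of cost at least $E_{\rm cyc}$. Otherwise the chosen label $i$ has an outgoing arc $(i,j)$, and

$$c_{ij}(x^{(i)})=\max_{x\in\mathcal A_\gamma}c_{ij}(x)\ge E_{\rm one}.$$

This proves (7).

If $|S_0|<M$, then $S_t=S_{t-1}$ in at least $R-M\ge(1-\eta)R$ rounds. By (7), the bracket in (5) is then at least $(1-\eta)V-o(1)$. Summing over histories, and adding the contributions of $\mathcal G^c$, of $|S_0|\ge M$ and of irregular labelings, gives

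$$P_e\le e^{-((1-\eta)V-o(1))L}.$$

The strategy uses $O(R)$ batches and polynomially many operations. □

### C. Proof of Theorem 1: Lower Bound on the Error

We first show that a successful run must spend the base allocation $\beta$. The exception has to be negligible, not merely $o(1)$, because a strategy might try to divert these samples on the rare occasions when the sizes look wrong.

**Lemma 2.** *For every strategy and fixed $\epsilon>0$, the following event is negligible: $\hat Y=Y$, and more than $\epsilon n$ nodes have $N_v<(\beta_{Y_v}-\epsilon)L$.*

*Proof.* If $\lambda=0$, then $\beta=0$ and the event is empty. Assume $\lambda>0$, so that $L=\Theta(\log n)$. For each $i$ with $\beta_i>0$, choose $j(i)$ such that $J_{ij(i)}+\beta_iK_{ij(i)}=\lambda$.

Consider a node of label $i$ with $N_v<(\beta_i-\epsilon)L$. If it satisfies Lemma 1(b) and (c) with small enough tolerance, then for large $n$

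$$\ell_v^{ij(i)}(y)\le(\lambda-\epsilon\kappa/2)L\le(1-\tau)\log n, \tag{8}$$

where $\tau=\epsilon\kappa/(4\lambda)$. Let $\mathcal H_y$ be the event that the strategy outputs $y$ and at least $\epsilon n/2$ nodes satisfy (8). By Lemma 1, it suffices to show that $\sum_y\mu(y)P_y(\mathcal H_y)=n^{-\omega(1)}$.

Fix an integer $r$. On $\mathcal H_y$, choose any $r$ of these nodes and change each label $i$ among them to $j(i)$. By (3),

$$\sum_{w:\,\mathrm{dist}(w,y)=r}\frac{dP_w}{dP_y}\ge\binom{\lceil\epsilon n/2\rceil}{r}e^{-Cr^2}n^{-(1-\tau)r}=\Omega(n^{\tau r}).$$

Integrating over $\mathcal H_y$ gives

$$P_y(\mathcal H_y)\le O(n^{-\tau r})\sum_{w:\,\mathrm{dist}(w,y)=r}P_w(\hat Y=y).$$

Let $\bar\mu$ be the product measure with marginal $(n_i/n)_i$ for fixed sizes, and let $\bar\mu=\mu$ for independent labels. The standard bound on the probability of a type class gives $\mu(y)\le(n+1)^k\bar\mu(y)$. Also $\bar\mu(y)=O(\bar\mu(w))$ when $\mathrm{dist}(w,y)=r$. Therefore

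$$\sum_y\mu(y)P_y(\mathcal H_y)\le O(n^{k-\tau r})\sum_w\bar\mu(w)\sum_yP_w(\hat Y=y)=O(n^{k-\tau r}).$$

Since $r$ is arbitrary, the lemma follows. □

By Lemma 2, success requires $N\ge(\gamma_0-O(\epsilon))nL$ outside a negligible event. This proves the assertions for $\gamma<\gamma_0$, using Markov's inequality for the average budget.

Now let $\gamma>\gamma_0$, fix $\eta>0$, and let $\sigma$ be any strategy with budget $\gamma$. We may work along a subsequence on which $P_e\to0$, since otherwise there is nothing to prove.

Define a modified strategy $\sigma'$. It computes the pilot and draws a reserve of $\lceil\beta_{\tilde y_v}L\rceil$ further samples at each node $v$. It then simulates $\sigma$, serving requests from the reserve first. If its total number of samples would exceed $(\gamma+\eta)nL$, it stops and outputs an erasure $\bot$.

The strategy $\sigma'$ outputs a wrong labeling with probability at most $P_e$. When $\sigma$ succeeds, Lemmas 1(a) and 2 show that the pilot and the unused reserve total at most $\eta nL/2$ samples, outside a negligible event. Consequently,

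$$P(\sigma'\text{ does not erase})\ge1-\frac{\gamma}{\gamma+\eta/2}-o(1)\quad\text{under either budget}, \tag{9}$$

$$P(\sigma'\text{ erases})\le P_e+e^{-\omega(L)}\quad\text{under a hard budget}. \tag{10}$$

From here on, sample counts and likelihood ratios refer to all samples drawn by $\sigma'$.

**Lemma 3.** *There is $\delta>0$ such that, for every regular $w$, the following holds with $P_w$-probability $1-o(1)$. For some $x\in\mathcal A_{\gamma+2\eta}$, depending on the run, and all $i\ne j$, at least $\delta n$ nodes with $w_v=i$ satisfy*

$$\ell_v^{ij}(w)\le(c_{ij}(x)+\lambda+\eta)L. \tag{11}$$

*Proof.* Call a node ordinary if its pilot label is correct and it satisfies Lemma 1(b) and (c) with tolerance $\epsilon$. With probability $1-o(1)$, all but $\delta n$ nodes are ordinary.

Let $x_iL$ be the $\lceil\delta n\rceil$-th smallest sample count among ordinary nodes of label $i$. The reserve ensures that $x_i\ge\beta_i$. At least $(\pi_i-3\delta)n$ nodes of label $i$ have count at least $x_iL$, so

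$$\sum_i(\pi_i-3\delta)x_i\le\gamma+\eta.$$

For small $\delta$, this gives $x\in\mathcal A_{\gamma+2\eta}$. The $\lceil\delta n\rceil$ least sampled ordinary nodes of label $i$ satisfy

$$\ell_v^{ij}(w)\le\big(J_{ij}+x_iK_{ij}+\epsilon(2+x_i)\big)L.$$

Since $x$ is bounded, (11) follows for small $\epsilon$. □

The next lemma turns these lightly sampled nodes into errors. Let $\mathcal C$ be a single arc or a simple directed cycle. Write $w\to y$ if $y$ is obtained from $w$ by choosing, for each $(i,j)\in\mathcal C$, a node $v_{ij}$ with $w$-label $i$ and relabeling it $j$. Call $\mathcal C$ *admissible* for a distribution $\nu$ on labelings if $\mu(y)\ge\nu(w)/C$ whenever $w\to y$.

**Lemma 4.** *Let $\nu$ give probability $1-o(1)$ to regular labelings, and let $\mathcal F$ be a nonempty family of arc sets admissible for $\nu$. Suppose that a strategy samples as $\sigma'$ does, and that under $\nu$ it avoids erasure with probability at least a constant $\alpha>0$. Then under $\mu$ it outputs a wrong labeling with probability at least $e^{-(U+k\eta+o(1))L}$, where*

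$$U=\max_{x\in\mathcal A_{\gamma+2\eta}}\min_{\mathcal C\in\mathcal F}c_{\mathcal C}(x).$$

*Proof.* Put

$$T_{ij}(y)=\sum_{v:\,y_v=j}\exp\ell_v^{ij}(y).$$

Each term is a likelihood ratio with mean one under $P_y$. Thus $\mathbb E_wT_{ij}(w)\le n$, and with $P_w$-probability $1-o(1)$ all $T_{ij}(w)$ are at most $nL$.

For $\mathcal C\in\mathcal F$, let $\mathcal B_w$ be the event that the strategy does not erase, all $T_{ij}(w)\le nL$, and the conclusion of Lemma 3 holds with an $x$ satisfying $c_{\mathcal C}(x)\le U$. Every $x\in\mathcal A_{\gamma+2\eta}$ satisfies this last inequality for some member of $\mathcal F$. We can therefore fix $\mathcal C$ such that

$$\sum_w\nu(w)P_w(\mathcal B_w)\ge\frac{\alpha}{2|\mathcal F|}. \tag{12}$$

For fixed $y$, inequality (3) gives

$$\sum_{w:\,w\to y}\frac{dP_w}{dP_y}\le C\prod_{(i,j)\in\mathcal C}T_{ij}(y).$$

Divide by the right side and integrate against $P_y$ over the event $\hat Y\notin\{y,\bot\}$. Averaging over $\mu$ and using admissibility, we obtain

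$$P(\hat Y\notin\{Y,\bot\})\ge\frac1C\sum_w\nu(w)\,\mathbb E_w\sum_{y:\,w\to y}\frac{\mathbb 1[\hat Y\notin\{y,\bot\}]}{\prod_{(i,j)\in\mathcal C}T_{ij}(y)}. \tag{13}$$

On $\mathcal B_w$, choose each $v_{ij}$ among the nodes of $w$-label $i$ that satisfy (11). The arcs of $\mathcal C$ have distinct tails, so this yields at least $(\delta n)^{|\mathcal C|}$ distinct labelings $y$. At most one of them equals $\hat Y$.

The arcs also have distinct heads. Hence every node of $y$-label $j$, other than $v_{ij}$, has $w$-label $j$. Since $\mathrm{dist}(w,y)\le k$ and $c_{ij}(x)\ge0$,

$$T_{ij}(y)\le C\big(T_{ij}(w)+\exp\ell_{v_{ij}}^{ij}(w)\big)\le n\,e^{(c_{ij}(x)+\eta+o(1))L}.$$

The powers of $n$ cancel, and the inner sum in (13) is at least $e^{-(U+k\eta+o(1))L}$ on $\mathcal B_w$. Together with (12), this proves the lemma. □

We apply Lemma 4 three times, letting $\eta\to0$ after $n\to\infty$.

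*Independent labels.* Take $\nu=\mu$ and let $\mathcal F$ consist of all single arcs. They are admissible because changing one label changes $\mu$ by a bounded factor. By (9), Lemma 4 applies to $\sigma'$. The exponent is at most $E_{\rm ind}$.

*Fixed sizes, either budget.* Take $\nu=\mu$ and let $\mathcal F$ consist of all simple directed cycles. They preserve the sizes, so they are admissible. By (9) again, the exponent is at most $E_{\rm cyc}$.

*Fixed sizes, hard budget.* Replace the output $\bot$ of $\sigma'$ by an arbitrary labeling. The resulting strategy never erases, and by (10) its error is at most $2P_e+e^{-\omega(L)}$.

Fix $i\ne j$, and let $\nu$ be uniform on labelings with sizes $(n_1,\dots,n_k)+e_i-e_j$. These labelings are regular. The arc $(i,j)$ is admissible, because $\mu(y)/\nu(w)=n_j/(n_i+1)$ whenever $w\to y$ and $\nu(w)>0$. Lemma 4 with this one arc gives

$$2P_e+e^{-\omega(L)}\ge\exp\Big\{-\Big(\max_{x\in\mathcal A_{\gamma+2\eta}}c_{ij}(x)+k\eta+o(1)\Big)L\Big\}.$$

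Minimizing over $i\ne j$ bounds the exponent by $E_{\rm one}$. This completes the proof of Theorem 1. □

## V. Error Rate for Two Symmetric Communities

We return to the model of [1], with $\pi=(\frac12,\frac12)$ and feature distributions $p_0,p_1$. As before, $K=D(p_0\|p_1)$ and $K'=D(p_1\|p_0)$ are positive and finite.

In the sparse regime, $L=\log n$, $\lambda=1$ and $a>b>0$, and we have $J=\frac{a-b}{2}\log\frac ab$. In the dense regime, $L=n$, $\lambda=0$ and the edge probabilities satisfy $0<q<p<1$. There

$$J=\tfrac12D(\mathrm{Bern}(p)\|\mathrm{Bern}(q))+\tfrac12D(\mathrm{Bern}(q)\|\mathrm{Bern}(p)).$$

**Corollary 1.** *In both regimes,*

$$\gamma_0=\frac{(\lambda-J)_+}{2}\Big(\frac1K+\frac1{K'}\Big).$$

*Put $g=(J-\lambda)_+$ and $s=\gamma-\gamma_0$, and suppose that $s>0$. For equal community sizes, the optimal exponents under hard and average budgets are*

$$E_{\rm hard}=g+2s\min(K,K'),\qquad E_{\rm avg}=2g+2s\max(K,K').$$

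*For independent labels in the sparse regime, the exponent is $g+2sKK'/(K+K')$.*

*In the sparse regime, if $\gamma>0$ and (1) holds, then $s>0$ automatically and $E_{\rm hard}\ge2E_0+2$.*

Thus, without exceeding $nm$ samples, the error can be made smaller than the square of the sparse bound in [1]. For a numerical example, take $a=16$, $b=4$, $\gamma=10$, $p_0=\mathrm{Bern}(0.2)$ and $p_1=\mathrm{Bern}(0.5)$. These values satisfy the tightness condition of [1], so uniform sampling has exponent $E_0\approx3.05$. The adaptive optima are $E_{\rm hard}\approx11.17$ and $E_{\rm avg}\approx19.10$.

In the dense regime, the exponent $D_{1/2}(\mathrm{Bern}(p)\|\mathrm{Bern}(q))+\gamma D_{1/2}(p_0\|p_1)$ of [1] rises to $J+2\gamma\min(K,K')$ under a hard budget. The graph contributes the full divergence $J$ however small $\gamma>0$ is, although no additional edges are observed.

### A. Proof of Corollary 1

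Both graph divergences equal $J$, so $\beta=(\lambda-J)_+(1/K,1/K')$. This gives $\gamma_0$. Write $x=\beta+u$, where $u\ge0$ and $u_1+u_2\le2s$. The two arcs cost $g+u_1K$ and $g+u_2K'$, and together they form the only cycle. Hence

$$E_{\rm one}=g+2s\min(K,K')\le2g+2s\max(K,K')=E_{\rm cyc}.$$

Equalizing the two arc costs gives $E_{\rm ind}=g+2sKK'/(K+K')$. Theorem 1 now yields the three exponents.

For the last claim, Jensen's inequality gives $\min(K,K')\ge D_{1/2}(p_0\|p_1)$. The inequality $\log t\ge2(t-1)/(t+1)$ at $t=\sqrt{a/b}$ gives $J\ge2(\sqrt a-\sqrt b)^2$. Also $\gamma_0\min(K,K')\le(1-J)_+$. Therefore

$$\begin{aligned}g+2s\min(K,K')&\ge(J-1)_+-2(1-J)_++2\gamma D_{1/2}(p_0\|p_1)\\&\ge J-2+2\gamma D_{1/2}(p_0\|p_1)\ \ge\ 2E_0+2.\end{aligned}$$

If $J<1$, then $g=0$ and this inequality forces $s>0$. If $J\ge1$, then $s=\gamma>0$. □

## VI. Conclusion

We have determined the best error exponent that the sample budget of [1] can achieve under adaptive sampling, for any fixed number of communities with known parameters and any budget above the threshold $\gamma_0$. With known sizes and an average budget, the exponent is set by cycles of misleading nodes. A hard budget adds a second obstruction: a single misleading node that is known to exist but cannot be located in time. We have not treated the boundary $\gamma=\gamma_0$, independent labels in the dense regime, or the best exponent with a prescribed number of batches.
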